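# Exact conditions for root $n$ efficiency of cross-validated estimates of integrated density derivative functionals

Claude

*Autonomous unpublished manuscript*

**Abstract** An integrated squared partial derivative of a $d$-dimensional density can be estimated by integrating the weighted squared modulus of the sample characteristic function up to a cross-validated cutoff. We determine the densities at which this estimate is efficient, assuming only that the density and the derivative are square integrable. Let $M_n$ be the minimal mean integrated squared error of the product sinc-kernel estimate of the derivative, and put $\beta_n=2n\{n^{1/2}M_n-(n+1)^{1/2}M_{n+1}\}$. The estimate is root $n$ consistent if and only if $\beta_n$ is bounded, and efficient if and only if $\beta_n\to0$. Its only possible limit laws at this rate are normal, with the efficient variance and a non-positive mean. The usual requirement $M_n=o(n^{-1/2})$ is therefore not necessary. For example, the estimate of $\int f^2$ is efficient at every univariate density of bounded variation. The requirement becomes necessary as soon as the constant 2 in the cross-validation penalty is increased. For vectors of functionals, a common cutoff can destroy the efficiency that separate cutoffs attain.

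**Keywords** Bias cancellation · Characteristic function · Cross-validation · Mean integrated squared error · Nonparametric information bound · Plug-in estimate

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on $\mathbb R^d$, $d\ge1$, with characteristic function $\phi$. For a multi-index $\mathbf r$, let $f_{\mathbf r}$ be the corresponding weak partial derivative. We are concerned with
$$\psi_{\mathbf r}=(-1)^m(2\pi)^{-d}\int t^{\mathbf r}|\phi(t)|^2dt,\quad |\mathbf r|=2m,\qquad \theta_{\mathbf m}=(-1)^{|\mathbf m|}\psi_{2\mathbf m}=\int f_{\mathbf m}^2. \tag{1}$$
These functionals, and the vector $\boldsymbol\psi_{2m}$ of all those of order $2m$, enter plug-in bandwidth selectors and the variances of rank statistics.

Wu et al. (2014), extending Wu (1995), replace $\phi$ in (1) by its sample version and restrict the integral to a rectangle chosen by cross-validation. Under the condition $|\phi(t)|=O(\|t\|^{-p_0})$, they prove that the estimate is efficient if $p_0>2m+d$, and that its error is $O_p(n^{-1/2}\log^dn)$ if $p_0=2m+d$. Their efficiency result is an instance of a familiar rule: a plug-in estimate needs the underlying function to be estimated at the rate $o(n^{-1/4})$. Here this means $M_n=o(n^{-1/2})$, where $M_n$ is the smallest mean integrated squared error (MISE) of the product sinc-kernel estimate of $f_{\mathbf m}$.

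Rougher densities are usually handled by changing the estimate. Bickel and Ritov (1988), Laurent (1997) and Giné and Nickl (2008) remove the diagonal bias and undersmooth. Jones and Sheather (1991) keep the diagonal terms and design the bandwidth so that they offset the smoothing bias (see also Chacón and Tenreiro 2012). For deterministic bandwidths, Cattaneo and Jansson (2022) reduce efficiency to a bias condition, which they verify for the uncorrected estimate of $\int f^2$ when the smoothness exceeds $d/2$. McGrath and Mukherjee (2022) find necessary and sufficient tuning rates for a related functional, in the worst case over Hölder balls. Qiu et al. (2021) give sufficient conditions for efficiency of certain cross-validated series estimates. We know of no condition that is both necessary and sufficient, at a given density, for a cross-validated estimate of (1) to be efficient.

This paper has three aims. First, we give such a condition for $\theta_{\mathbf m}$, assuming only $f,f_{\mathbf m}\in L^2$ (see Theorem 1). It concerns the slope of the sequence $n^{1/2}M_n$ rather than its size, through
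$$\beta_n=2n\{n^{1/2}M_n-(n+1)^{1/2}M_{n+1}\}. \tag{2}$$
When $n^{1/2}M_n$ has a finite positive limit, the diagonal bias and the truncation bias are both of order $n^{-1/2}$, and cross-validation makes them cancel. Secondly, we show that this cancellation occurs for no other penalty constant (see Theorem 2). Thirdly, we remove the factor $\log^dn$ from the bound of Wu et al. (2014), and find the limit law of their vector estimate when $|\phi|$ is asymptotically homogeneous of the critical degree (see Theorem 3).

The estimates are described in Sect. 2.1 and the results in Sect. 2.2. Section 2.3 treats the modified cutoff recommended for practical use. Section 3 gives examples, and Sect. 4 contains the proofs.

## 2 The method

### 2.1 The estimates

For $T\in(0,\infty)^d$ put $R(T)=\prod_j[-T_j,T_j]$ and $R'(T)=\mathbb R^d\setminus R(T)$. Let $\tilde\phi(t)=n^{-1}\sum_je^{it\cdot X_j}$ and
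$$\tilde\psi_{\mathbf r}(T)=(-1)^m(2\pi)^{-d}\int_{R(T)}t^{\mathbf r}|\tilde\phi(t)|^2dt. \tag{3}$$
Fix $m\ge0$ and a non-empty set $\mathcal R$ of multi-indices of order $2m$. In the *single case*, $\mathcal R=\{2\mathbf m\}$. In the *vector case*, $\mathcal R$ contains all multi-indices of order $2m$. Put $q=2m+d$, $w(t)=(2\pi)^{-d}\sum_{\mathbf r\in\mathcal R}|t^{\mathbf r}|$, and
$$\theta=\int w|\phi|^2,\qquad V(T)=\int_{R(T)}w,\qquad G(T)=\int_{R'(T)}w|\phi|^2. \tag{4}$$
Let $V_{\mathbf r}$ and $G_{\mathbf r}$ be defined like $V$ and $G$, with $(2\pi)^{-d}t^{\mathbf r}$ in place of $w$. Set
$$M_n=\inf_T\mathrm E\int w\,|\tilde\phi\,1_{R(T)}-\phi|^2=\inf_T\big[G(T)+\{V(T)-\theta+G(T)\}/n\big].$$
In the single case $\theta=\theta_{\mathbf m}$, and $M_n$ is the minimal MISE of Sect. 1 (cf. Davis 1977).

For a constant $\kappa>1$ consider the criterion
$$\mathrm{CV}_\kappa(T)=\frac{\kappa V(T)}{n+1}-\int_{R(T)}w|\tilde\phi|^2. \tag{5}$$
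Cross-validation is the case $\kappa=2$. Up to the factor $(2\pi)^{-d}$, it gives criteria (8) and (11) of Wu et al. (2014). We call a random cutoff $\hat T$ *admissible* if, for some $\delta>0$,
$$\mathrm{CV}_\kappa(\hat T)\le\inf_{T}\mathrm{CV}_\kappa(T)+O_p\{n^{-\delta}(M_n+n^{-1/2})\}. \tag{6}$$
The infimum is over all of $(0,\infty)^d$, and any global minimizer is admissible. In the single case we write $\hat\theta=(-1)^m\tilde\psi_{2\mathbf m}(\hat T)$.

The estimate $\tilde\psi_{\mathbf r}(\hat T)$ is called *efficient* at $f$ if $f_{\mathbf r}\in L^2$, $\mathrm Ef_{\mathbf r}^2(X_1)<\infty$ and
$$n^{1/2}\{\tilde\psi_{\mathbf r}(\hat T)-\psi_{\mathbf r}\}=2n^{-1/2}\sum_{j=1}^n\{f_{\mathbf r}(X_j)-\psi_{\mathbf r}\}+o_p(1). \tag{7}$$
Its asymptotic variance is then the information bound. In the single case this bound is denoted by $\sigma^2=4\,\mathrm{Var}\{f_{2\mathbf m}(X_1)\}$.

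### 2.2 Main theoretical results

The following is our standing assumption.

**Condition (B)** *$f\in L^2(\mathbb R^d)$ and $\theta<\infty$.*

In the single case it says that $f,f_{\mathbf m}\in L^2$. Neither $f$ nor its marginals need be bounded. For real $u$ define
$$h_T(u)=e^{-u/2}V(T)+e^{u/2}G(T),\qquad B_T(u)=e^{-u/2}V(T)-e^{u/2}G(T), \tag{8}$$
and $a(u)=\inf_Th_T(u)$. Then
$$n^{1/2}M_n=(1+1/n)^{1/2}\,a(\log(n+1))-\theta n^{-1/2}. \tag{9}$$
In the single case, with $e^u=n$, the quantities $h_T$ and $B_T$ are essentially $n^{1/2}$ times the MISE and $n^{1/2}$ times the bias of the plug-in estimate. Our starting point is the identity $B_T=-2h_T'$. By the classical envelope argument (cf. Milgrom and Segal 2002), the standardized bias at an optimal cutoff is thus $-2a'$. The first lemma is a version of this that needs neither differentiability nor a unique optimum.

**Lemma 1** *Assume Condition (B). Then $a>0$, $a(u)=o(e^{u/2})$ as $u\to\infty$, and $\log a$ is Lipschitz with constant $1/2$. The right derivative $a'_+$ exists, and $b=-2a'_+$ satisfies $|b|\le a$. For $0<s\le1$ and an absolute constant $C$,*
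$$b(u+s)\ge b(u)-Cs\,a(u). \tag{10}$$
*If $h_T(u)\le a(u)+\varepsilon$, then*
$$\inf_{[u-s,u]}b-C\{sa(u)+\varepsilon/s\}\le B_T(u)\le\sup_{[u,u+s]}b+C\{sa(u)+\varepsilon/s\}. \tag{11}$$
*Finally, $\liminf\beta_n=\liminf_{u\to\infty}b(u)$ and $\limsup\beta_n=\limsup_{u\to\infty}b(u)$.*

We call $a$ *subexponential* if $a(u)=O(e^{\varepsilon u})$ as $u\to\infty$ for every $\varepsilon>0$. Equivalently, $M_n=O(n^{-1/2+\varepsilon})$ for every $\varepsilon>0$. Put
$$x_n=\frac{n^2-1}{(\kappa-1)n-1},\qquad u_n=\log x_n,\qquad \gamma=\frac1{4m+2},\qquad \bar a(u)=\max_{[0,u]}a.$$

**Lemma 2** *Assume Condition (B), and let $\kappa>1$, $\mathbf r\in\mathcal R$ and $\hat T$ be admissible. There is $\eta\in(0,1/2)$ such that, with $\varepsilon_n=n^{-\eta}\{1+a(u_n)\}$,*
$$h_{\hat T}(u_n)\le a(u_n)+O_p(\varepsilon_n), \tag{12}$$
$$(-1)^mn^{1/2}\{\tilde\psi_{\mathbf r}(\hat T)-\psi_{\mathbf r}\}=Z_n+n^{-1/2}V_{\mathbf r}(\hat T)-n^{1/2}G_{\mathbf r}(\hat T)+O_p(\varepsilon_n), \tag{13}$$
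*where $\mathrm EZ_n^2=O(\{1+\bar a(u_n)\}^{2-\gamma})$. If $a$ is subexponential, then $f_{\mathbf r}\in L^2$, $\mathrm Ef_{\mathbf r}^2(X_1)<\infty$, and $(-1)^mZ_n$ equals the right side of (7).*

The main result follows.

**Theorem 1** *In the single case assume Condition (B), and let $\kappa=2$ and $\hat T$ be admissible.*

(i) *$n^{1/2}(\hat\theta-\theta)=O_p(1)$ if and only if $\beta_n$ is bounded. In that case $\sigma^2$ is defined and finite.*

(ii) *$n^{1/2}(\hat\theta-\theta)$ converges in law if and only if $\beta_n$ has a finite limit $\beta$. The limit law is then $N(\beta,\sigma^2)$, and*
$$\beta=-2\lim_{n\to\infty}n^{1/2}M_n/\log n\le0.$$

(iii) *$\hat\theta$ is efficient if and only if $\beta_n\to0$.*

**Corollary 1** *Under the assumptions of Theorem 1 the following hold.*

(i) *If $n^{1/2}M_n$ has a finite limit, zero or not, then $\hat\theta$ is efficient.*

(ii) *Root $n$ consistency holds if $M_n=O(n^{-1/2})$, and only if $M_n=O(n^{-1/2}\log n)$. Efficiency holds only if $M_n=o(n^{-1/2}\log n)$.*

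(iii) *If $M_n$ is regularly varying with index $-\alpha$, $0\le\alpha<1/2$, then $(\hat\theta-\theta)/M_n\to2\alpha-1$ in probability.*

The next theorem shows that the $n^{-1/4}$ rule, which is not necessary for cross-validation, is exact for its neighbors.

**Theorem 2** *In the single case assume Condition (B), and let $\hat T$ be admissible for $\mathrm{CV}_\kappa$.*

(i) *Let $\kappa>2$, or let $1<\kappa<2$ and $a$ be subexponential. Then $\hat\theta$ is efficient if and only if $M_n=o(n^{-1/2})$.*

(ii) *If $\kappa>1$ and $n^{1/2}M_n\to c<\infty$, then*
$$n^{1/2}(\hat\theta-\theta)\to N\Big(\frac{(2-\kappa)c}{2(\kappa-1)^{1/2}},\,\sigma^2\Big)\quad\text{in law}.$$

*Remark 1* Let $\kappa=2$ and $n^{1/2}M_n\to c\in(0,\infty)$. By (11) and (12), the diagonal contribution satisfies $n^{-1/2}V(\hat T)\to c/2$ in probability. Deleting the diagonal terms while keeping the cutoff changes the limit law from $N(0,\sigma^2)$ to $N(-c/2,\sigma^2)$. Here the customary bias correction creates a bias.

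For vectors we use the condition
$$\|t\|^{2q}|\phi(t)|^2-H(t/\|t\|)\to0,\qquad\|t\|\to\infty, \tag{14}$$
where $H$ is continuous on the unit sphere and not identically zero. For a unit vector $e$ put $\varrho_S(e)=\min_jS_j/|e_j|$. With $de$ denoting surface measure, let
$$G_\infty(S)=q^{-1}\int w(e)H(e)\varrho_S(e)^{-q}\,de.$$

**Theorem 3** *Assume Condition (B), and let $\kappa=2$ and $\hat T$ be admissible.*

(i) *For any $\mathcal R$ and $\mathbf r\in\mathcal R$, the estimate $\tilde\psi_{\mathbf r}(\hat T)$ is efficient if $M_n=o(n^{-1/2})$, and root $n$ consistent if $M_n=O(n^{-1/2})$. The latter bound holds when $|\phi(t)|=O(\|t\|^{-q})$.*

(ii) *Under (14), $n^{1/2}M_n\to\min(V+G_\infty)\in(0,\infty)$. In particular, in the single case $\hat\theta$ is efficient.*

(iii) *Under (14), in the vector case with $m\ge1$, $V+G_\infty$ has a unique minimizer $S^*$. The vector with entries $n^{1/2}\{\tilde\psi_{\mathbf r}(\hat T)-\psi_{\mathbf r}\}$ is asymptotically normal, with covariances $4\,\mathrm{Cov}\{f_{\mathbf r}(X_1),f_{\mathbf r'}(X_1)\}$ and means*
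$$\mu_{\mathbf r}=\frac{(-1)^m}{(2\pi)^dq}\int e^{\mathbf r}\{\varrho_{S^*}(e)^q-H(e)\varrho_{S^*}(e)^{-q}\}\,de. \tag{15}$$

*Remark 2* All these statements hold at a fixed $f$, in law or in probability. We do not claim uniformity in $f$ or convergence of moments. The necessary and sufficient conditions concern the single case only.

### 2.3 The modification of the estimates

To guard against very large cutoffs, Wu et al. (2014, equations (22) and (25)) recommend minimizing $\mathrm{CV}_2+P_n$ along the ray through a global minimizer $\hat T$ of $\mathrm{CV}_2$. Their penalty satisfies
$$0\le P_n(T)\le Cn^{-1}\tilde\psi_{\mathbf 0}(\hat T_{\mathbf 0})^{1/2}\,w(T)\prod_jT_j^{1/2}, \tag{16}$$
where $\hat T_{\mathbf 0}$ minimizes $\mathrm{CV}_2$ for $\mathcal R=\{\mathbf 0\}$. Their Remark 6 justifies the modification under a further regularity assumption on $\phi$. No such assumption is needed.

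**Proposition 1** *Under Condition (B) the modified cutoff is admissible. Hence Theorems 1 and 3 and Corollary 1 apply to it.*

## 3 Examples

Throughout this section $\kappa=2$ and the cutoff is admissible. We begin with densities that have jumps, a setting studied for ordinary kernels by van Eeden (1985) and van Es and Hoogstrate (1994).

**Proposition 2** *Let $d=1$, let $f_{2m}$ be of bounded variation, and let $J$ be the sum of its squared jumps. Then $n^{1/2}M_n\to2J^{1/2}/(\pi q)$, and $\hat\theta$ is efficient.*

A single jump thus violates the $n^{-1/4}$ rule but leaves $\hat\theta$ efficient. For $m=0$ this covers the exponential and Pareto densities, which Wu et al. (2014, Remark 2) exclude.

For other univariate examples put $\ell(s)=e^{qs}|\phi(e^s)|$. If $T=e^s$ minimizes $h_T(u)$, then $|\phi(T)|=e^{-u/2}$. If also $a$ is differentiable at $u$, which fails for at most countably many $u$, then
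$$b(u)=B_T(u)=-\frac1{\pi\ell(s)}\int_0^\infty e^{-qy}\{\ell^2(s+y)-\ell^2(s)\}\,dy. \tag{17}$$

*Example 1* Let $m=0$ and $f(x)=-\log x$ on $(0,1)$, the density of a product of two independent uniform variables. Here $\phi(t)=t^{-1}\int_0^t(e^{iy}-1)(iy)^{-1}dy$, so that $\ell^2(s)=(s+\gamma_0)^2+\pi^2/4+o(1)$, with $\gamma_0$ Euler's constant. By (17), $\beta_n\to-2/\pi$. Since $\int f^2=2$ and $\int f^3=6$,
$$n^{1/2}(\hat\theta-2)\to N(-2/\pi,\,8)\quad\text{in law}.$$
For a product of three uniform variables the characteristic function is $t^{-1}\int_0^t\phi\sim i\log^2t/(2t)$. Then $n^{1/2}M_n\asymp\log^2n$, and root $n$ consistency fails by Corollary 1(ii).

*Example 2* Let $d=2$, $m=1$ and $\phi(t)=(1+\|t\|^2)^{-2}$, a gamma scale mixture of normals. Then (14) holds with $H=1$. By Theorem 3(ii), $\psi_{(2,0)}$ and $\psi_{(0,2)}$ are estimated efficiently when each has its own cutoff.

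For the common cutoff, uniqueness and symmetry give $S^*=(s,s)$. Put $\Delta(\alpha)=(s/\cos\alpha)^4-(s/\cos\alpha)^{-4}$. Stationarity under dilation gives
$$\int_0^{\pi/4}(1+\tfrac12\sin2\alpha)\,\Delta(\alpha)\,d\alpha=0.$$
Both factors are strictly increasing and the first is positive, so $\int_0^{\pi/4}\Delta<0$. By (15), $\mu_{(2,0)}=\mu_{(0,2)}>0$. The vector estimate is therefore root $n$ consistent but not efficient.

Table 1 collects some consequences.

**Table 1** Behavior of $n^{1/2}(\hat\theta-\theta)$

| Density | $m$ | $n^{1/2}M_n$ | Result |
|---|---|---|---|
| Standard exponential | 0 | $\to2/\pi$ | efficient, $N(0,1/3)$ |
| Gamma with shape 3, scale 1 | 1 | $\to2/(3\pi)$ | efficient |
| Bivariate Laplace, $\phi=(1+t_1^2+t_2^2)^{-1}$ | 0 | positive limit | efficient |
| Product of two uniforms | 0 | $\sim\pi^{-1}\log n$ | $N(-2/\pi,8)$ |
| Product of three uniforms | 0 | $\asymp\log^2n$ | not tight |

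The next result shows that the size of $M_n$ cannot decide efficiency, and that the necessary conditions in Corollary 1(ii) are sharp.

**Proposition 3** *Let $d=1$ and $m\ge0$. Each of the following occurs for some density satisfying Condition (B).*

(i) *$n^{1/2}(\hat\theta-\theta)\to N(\beta,\sigma^2)$ in law, for any prescribed $\beta<0$.*

(ii) *$\hat\theta$ is efficient although $M_n\ge\delta_nn^{-1/2}\log n$ for all large $n$, for any prescribed $\delta_n\to0$.*

(iii) *$M_n\asymp n^{-1/2}$, but $n^{1/2}(\hat\theta-\theta)$ has no limit law.*

## 4 Proofs

Below, $C$ may depend on $f,d,m$ and $\kappa$. Put $\Gamma(A)=\int_Aw|\phi|^2$, $v(T)=\prod_jT_j$, $\xi_j(t)=e^{it\cdot X_j}-\phi(t)$ and
$$D(t)=\frac1{n(n-1)}\sum_{j\ne k}\xi_j(t)\overline{\xi_k(t)}.$$
For an even function $\omega$ with $|\omega|\le w$ and a bounded Borel set $A=-A$, define the real variables
$$L_\omega(A)=\int_A\omega\,\bar\phi\,(\tilde\phi-\phi),\qquad U_\omega(A)=\int_A\omega D.$$
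We write $L_\omega(T)$ for $L_\omega(R(T))$, similarly for $U_\omega$, and drop the subscript when $\omega=w$. Expanding $|\tilde\phi|^2$ gives
$$\int_{R(T)}\omega|\tilde\phi|^2=\frac1n\int_{R(T)}\omega+\frac{n-1}n\Big\{\int_{R(T)}\omega|\phi|^2+2L_\omega(T)+U_\omega(T)\Big\}. \tag{18}$$
Hence
$$\frac n{n-1}\mathrm{CV}_\kappa(T)=\frac{V(T)}{x_n}+G(T)-\theta-2L(T)-U(T). \tag{19}$$

The first auxiliary lemma excludes thin rectangles. We write $T\ge c$ when all $T_j\ge c$.

**Lemma 3** *Assume Condition (B). There are $c_0>0$ and $u_0\geq0$ such that $P(\hat T\ge c_0)\to1$ for every admissible $\hat T$, and $a(u)$ is attained at some $T(u)\ge c_0$ for every $u\ge u_0$.*

*Proof of Lemma 3* We first show that, for each $\varepsilon>0$,
$$\sup_T\{|U(T)|-\varepsilon V(T)/n\}\le o_p(1). \tag{20}$$
We use the following result (Sherman 1994, Corollary 8; see also Nolan and Pollard 1987). Let $\mathcal K$ be a uniformly bounded, pointwise separable class of symmetric degenerate kernels. Suppose that its $L^2(Q)$ covering numbers at radius $\tau<1$ are at most $C\tau^{-C}$ for all probability measures $Q$. If $\mathcal K_n\subset\mathcal K$ and $\sup_{\mathcal K_n}\mathrm EK^2(X_1,X_2)\to0$, then $\sup_{\mathcal K_n}|n^{-1}\sum_{j\ne k}K(X_j,X_k)|\to0$ in probability.

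It suffices to prove (20) when $\mathcal R=\{\mathbf r\}$. Then $U(T)/V(T)$ is the $U$-statistic whose kernel is the degenerate Hoeffding projection $K_T^0$ of $K_T(x-y)$, where
$$K_T(z)=\prod_jk_{r_j}(T_jz_j),\qquad k_r(z)=(r+1)\int_0^1s^r\cos(zs)\,ds.$$
We have $|k_r|\le1$ and, by partial integration, $|k_r(z)|+|k_r'(z)|\le C/(1+|z|)$. For $0\le z<z'$ it follows that
$$|k_r(z')-k_r(z)|^2\le\frac{C\min(z'-z,1)}{(1+z)^2}\le C\Big(\frac1{1+z}-\frac1{1+z'}\Big).$$
So the squared $L^2(Q)$ distance between $k_r(T\,\cdot)$ and $k_r(T'\,\cdot)$ is at most $C|F(T)-F(T')|$, where $F(T)=\int(1+T|z|)^{-1}dQ\in[0,1]$. The class $\{K_T\}$ therefore has covering numbers at most $C\tau^{-2d}$. The same is true of $\{K_T^0\}$. Indeed, by Jensen's inequality, $\|K_T^0-K_{T'}^0\|_Q\le4\|K_T-K_{T'}\|_{Q'}$, where $Q'$ is an average of four laws that do not depend on $T$ or $T'$.

If $\max_jT_j\ge\log n$, then
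$$\mathrm E(K_T^0)^2\le C\max_j\mathrm E(1+|X_{1j}-X_{2j}|\log n)^{-2}\to0.$$
Thus $nU(T)/V(T)\to0$ in probability, uniformly over these $T$. Over the remaining $T$, $\mathrm E\sup|U(T)|\le Cn^{-1}\log^qn$, because $\mathrm E|D(t)|^2\le C/n^2$. This proves (20).

Now take $\varepsilon=\min\{1,(\kappa-1)/7\}$. Since $|\xi_j|\le2$,
$$2|L(T)|\le\varepsilon\int_{R(T)}w|\tilde\phi-\phi|^2+\frac{\Gamma(R(T))}\varepsilon\le\frac{4\varepsilon V(T)}n+\varepsilon|U(T)|+\frac{\Gamma(R(T))}\varepsilon.$$
For large $n$ we have $1/x_n\ge6\varepsilon/n$. So (19) and (20) give, uniformly in $T$,
$$\mathrm{CV}_\kappa(T)\ge-(1+1/\varepsilon)\,\Gamma(R(T))-o_p(1).$$
Choose $c_0$ so that $(1+1/\varepsilon)\,\Gamma(\{\min_j|t_j|<c_0\})\le\theta/2$. Then $\mathrm{CV}_\kappa(T)\ge-\theta/2-o_p(1)$ whenever $\min_jT_j<c_0$. For a fixed large $T$, on the other hand, $\mathrm{CV}_\kappa(T)$ converges in probability to $-\Gamma(R(T))<-3\theta/4$. As $M_n\to0$, (6) gives $P(\hat T\ge c_0)\to1$.

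Finally, $\min_jT_j<c_0$ implies $h_T(u)\ge e^{u/2}\theta/2$, whereas $e^{-u/2}a(u)\to0$. On $[c_0,\infty)^d$, $h_T(u)$ is continuous in $T$ and tends to infinity with $\|T\|$. So the minimum is attained there for large $u$. □

For $S\ge c_0$ we have $\sup_{R(S)}w=w(S)$, $V(S)\asymp w(S)v(S)$ and $S_j\le Cv(S)$. Hence $V(S)\le Cv(S)^{2m+1}$, and
$$S_j\le CV(S),\qquad w(S)v(S)^{1/2}\le CV(S)^{1-\gamma}. \tag{21}$$
Let $g_A(x)=\int_A\omega(t)\overline{\phi(t)}e^{it\cdot x}dt$, so that $L_\omega(A)$ is the centered sample mean of $g_A$. For $A\subset R(S)$, Schur's test with the kernel $|\phi(s-t)|$ gives
$$\mathrm Eg_A^2(X_1)\le\|\phi\|_2\,|A|^{1/2}\int_A\omega^2|\phi|^2\le CV(S)^{1-\gamma}\,\Gamma(A). \tag{22}$$
By Plancherel's theorem the last bound also holds for $\int g_A^2$. Similarly,
$$\mathrm EU_\omega^2(A)\le\frac C{n^2}\int_A\!\int_A|\omega(s)\omega(t)|\,|\phi(s-t)|^2ds\,dt\le\frac C{n^2}w(S)^2|A|. \tag{23}$$
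These are variants of (48) and (49) in Wu et al. (2014). Put $T_n=T(u_n)$.

**Lemma 4** *Assume Condition (B), and let $\Delta_\omega(T)=|L_\omega(T)-L_\omega(T_n)|+|U_\omega(T)|$. Then*
$$\Lambda_n:=\sup_{T\ge c_0}\frac{n^{1/2}\Delta_\omega(T)}{1+h_T(u_n)}=O_p(n^{-\gamma/6}).$$

*Proof of Lemma 4* Put $y_n=x_n^{1/2}\{1+a(u_n)\}$. For $y\ge y_n$ let
$$\mathcal T_y=\{T\ge c_0:V(T)+x_nG(T)\le y\},$$
which contains $T_n$. We claim that
$$\mathrm E\sup_{\mathcal T_y}\Delta_\omega\le Cy^{1-\gamma/3}/n. \tag{24}$$

Let $\underline T$ be the coordinatewise infimum of $\mathcal T_y$, and $A=R'(\underline T)=\bigcup_j\{|t_j|>\underline T_j\}$. Each set in this union has $\Gamma$-measure at most $y/x_n$, so $\Gamma(A)\le Cy/n$. For $T\in\mathcal T_y$,
$$L_\omega(T)-L_\omega(T_n)=L_\omega(R(T)\cap A)-L_\omega(R(T_n)\cap A).$$
By (21), there are $O(\log^dy)$ points $S$, with coordinates in $\{c_0,2c_0,4c_0,\dots\}$ and $V(S)\le2^qy$, such that every $T\in\mathcal T_y$ is dominated by one of them.

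Fix such an $S$, and let $Y(\cdot)$ be either $L_\omega(\cdot\cap A)$ or $U_\omega(\cdot)$. By (21)–(23) there is a measure $\mu$ on $R(S)$, of total mass at most $Cy^{2-\gamma}/n^2$, with $\mathrm EY^2(A')\le\mu(A')$ for all symmetric $A'\subset R(S)$.

We apply the Rademacher–Menshov argument. Take $N=2^p\in[y^3,2y^3)$, and consider the grid on which $NT_j/S_j\in\{0,\dots,N\}$. Call a set a cell of level $(l_1,\dots,l_d)\in\{0,\dots,p\}^d$ if it has the form
$$\prod_j\{t_j:\ i_j2^{-l_j}S_j<|t_j|\le(i_j+1)2^{-l_j}S_j\}.$$
Up to null sets, the cells of each level partition $R(S)$, and each grid rectangle is a disjoint union of at most one cell of each level. By the Cauchy–Schwarz inequality,
$$\mathrm E\max_{\text{grid}}Y^2(R(T))\le(p+1)^{2d}\mu(R(S)).$$
The integrands of $Y$ are bounded by $4w$. Rounding $T$ to the grid therefore changes $Y(R(T))$ by at most $CV(S)/N\le Cy^{-2}\le C/n$. Summing over $S$ gives $\mathrm E\sup_{\mathcal T_y}\Delta_\omega\le Cn^{-1}y^{1-\gamma/2}\log^{2d}y$, which implies (24).

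Every $T\ge c_0$ satisfies $2^{k-1}y_n\le x_n^{1/2}\{1+h_T(u_n)\}<2^ky_n$ for some $k\ge1$, and then $T\in\mathcal T_{2^ky_n}$. By (24), $\mathrm E\Lambda_n\le C\sum_k(2^ky_n)^{-\gamma/3}\le Cn^{-\gamma/6}$. □

*Proof of Lemma 1* Small $V(T)$ forces $\min_jT_j$ to be small, and hence $G(T)$ to be near $\theta>0$. So $a>0$. Also $e^{-u/2}a(u)\to\inf G=0$. The Lipschitz property follows from $h_T(u+s)\le e^{|s|/2}h_T(u)$.

By the same inequality, on $[u-2,u+2]$ the function $a$ is the infimum of those $h_T$ with $h_T(u)\le e^3a(u)$. These satisfy $h_T''=h_T/4\le Ca(u)$ on that interval. Thus $a(u+s)-Ca(u)s^2$ is concave for $|s|\le2$. This gives the existence of $b$ and (10), and $|b|\le a$ follows from the Lipschitz property.

If $h_T(u)\le a(u)+\varepsilon$, Taylor's formula gives
$$a(u\pm s)\le h_T(u\pm s)\le a(u)+\varepsilon\mp\tfrac12sB_T(u)+C\{a(u)+\varepsilon\}s^2.$$
Since $a(u\pm s)-a(u)=-\frac12\int_u^{u\pm s}b$, (11) follows.

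By (9) and $|b|\le a=O(e^{u/2})$, the number $\beta_n$ differs by $O(n^{-1/2})$ from the mean of $b$ over $[\log(n+1),\log(n+2)]$. For $u$ in that interval, (10) gives $\beta_{n-1}-o(1)\le b(u)\le\beta_{n+1}+o(1)$. These two facts prove the last assertion. □

*Proof of Lemma 2* Take $\eta=\min(\delta,\gamma/6)$, and note that $1+n^{1/2}M_n\asymp1+a(u_n)$. On the event $\hat T\ge c_0$, compare $\hat T$ with $T_n$ in (6) and (19). With $\omega=w$ in Lemma 4,
$$h_{\hat T}(u_n)\le a(u_n)+C\Lambda_n\{2+h_{\hat T}(u_n)+a(u_n)\}+O_p(\varepsilon_n).$$
Lemmas 3 and 4 now give (12).

Next take $\omega=(2\pi)^{-d}t^{\mathbf r}$, and put $Z_n=2n^{1/2}L_\omega(T_n)$ and $g_u=g_{R(T(u))}$. Let $u_0\le u\le u'\le u+1$. Each of the sets $R(T(u'))\setminus R(T(u))$ and $R(T(u))\setminus R(T(u'))$ lies in a rectangle with $V\le Ce^{u/2}a(u)$, and has $\Gamma$-measure at most $Ce^{-u/2}a(u)$. By (22),
$$\int(g_{u'}-g_u)^2(1+f)\le Ca(u)^{2-\gamma}e^{-\gamma u/2}. \tag{25}$$
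Telescoping in unit steps from $u_0$ to $u_n$ gives the bound on $\mathrm EZ_n^2$. In particular $L_\omega(T_n)=O_p(1)$. By Lemma 4 and (12), $n^{1/2}\Delta_\omega(\hat T)=O_p(\varepsilon_n)$. Substitution in (18) yields (13).

If $a$ is subexponential, (25) shows that $g_u$ converges in $L^2((1+f)dx)$ as $u\to\infty$. Since $G(T(u))\to0$, we have $\omega\bar\phi\,1_{R(T(u))}\to\omega\bar\phi$ almost everywhere along a subsequence. By Plancherel's theorem $t^{\mathbf r}\phi\in L^2$, and the limit of $g_u$ is $(-1)^mf_{\mathbf r}$. Parseval's formula gives $\mathrm Ef_{\mathbf r}(X_1)=\psi_{\mathbf r}$. The last assertion follows by computing the variance of the sample mean of $g_{u_n}-(-1)^mf_{\mathbf r}$. □

*Proof of Theorem 1* We keep $\kappa>1$ general, for use in Theorem 2.

*Step 1: an expansion.* Put
$$b_\kappa=\frac{\kappa b-(\kappa-2)a}{2(\kappa-1)^{1/2}},\qquad s_n=n^{-\eta/2},\qquad I_n=[u_n-s_n,u_n+s_n].$$
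Then $b_2=b$, and $b_\kappa$ also satisfies (10), with another constant. Since $n/x_n=\kappa-1+O(1/n)$,
$$n^{-1/2}V(T)-n^{1/2}G(T)=\frac{\kappa B_T(u_n)-(\kappa-2)h_T(u_n)}{2(\kappa-1)^{1/2}}+O(h_T(u_n)/n).$$
Combining (11)–(13), we obtain
$$n^{1/2}(\hat\theta-\theta)=Z_n+\hat b_n+O_p(s_n\{1+a(u_n)\}),\qquad\inf_{I_n}b_\kappa\le\hat b_n\le\sup_{I_n}b_\kappa. \tag{26}$$

*Step 2: $a$ is not subexponential and $\kappa\ge2$.* Choose $\varepsilon>0$ such that $e^{-\varepsilon u}a(u)$ is unbounded on $[0,\infty)$. At record points $z_k\to\infty$ of this function, $a(z_k)\to\infty$ and
$$a(u)\le a(z_k)e^{-\varepsilon(z_k-u)},\qquad0\le u\le z_k.$$
So the left derivative of $a$ at $z_k$ is at least $\varepsilon a(z_k)$. By (10) there is $\tau>0$, not depending on $k$, such that $b\le-\varepsilon a(z_k)$ on $[z_k-\tau,z_k)$. As $\kappa\ge2$, the same bound holds for $b_\kappa$.

For large $k$ this interval contains some $I_{n_k}$, and $\bar a(u_{n_k})\le a(z_k)$. By Lemma 2, $Z_{n_k}$ and the remainder in (26) are $o_p(a(z_k))$. Hence $n^{1/2}(\hat\theta-\theta)\to-\infty$ in probability along $n_k$. Moreover $\liminf\beta_n=-\infty$ by Lemma 1. In this case both sides of each equivalence in the theorem are false.

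*Step 3: $a$ is subexponential.* Now the remainder in (26) is $o_p(1)$, and $Z_n\to N(0,\sigma^2)$ in law. Let $b_*$ and $b^*$ be the lower and upper limits of $b_\kappa$ at infinity. By (26), the estimate is root $n$ consistent if both are finite. If $b_*=b^*$, then $\hat b_n$ tends to this value, finite or not.

Suppose that $b_*<c<b^*$. We show that $\hat b_n\to c$ along a subsequence. Take $\varepsilon>0$ with $b_*<c-\varepsilon$ and $c+\varepsilon<b^*$, and an arbitrarily large $u'$ with $b_\kappa(u')>c+\varepsilon$. Define
$$z'=\inf\{u\ge u':b_\kappa(u)<c-\varepsilon\},\qquad z=\sup\{u\in[u',z']:b_\kappa(u)>c+\varepsilon\}.$$
Then $|b_\kappa-c|\le\varepsilon$ on $(z,z')$. There are points at $z$, or arbitrarily near it on the left, where $b_\kappa>c+\varepsilon$. There are points at $z'$, or arbitrarily near it on the right, where $b_\kappa<c-\varepsilon$. So (10) gives
$$z'-z\ge\min\{1/2,\ \varepsilon/(Ca(z))\}.$$
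For $u_n\in[z,z+1]$, both $s_n$ and $u_{n+1}-u_n$ are $O(e^{-\eta z/2})$, while $a(z)=O(e^{\eta z/4})$. Hence $(z,z')$ contains some $I_n$ once $z$ is large. Letting $\varepsilon\to0$ produces the subsequence.

Thus $N(c,\sigma^2)$ is a subsequential limit law for every $c\in(b_*,b^*)$. We conclude that $n^{1/2}(\hat\theta-\theta)$ is tight if and only if $b_*$ and $b^*$ are finite, and converges in law if and only if they are finite and equal. The estimate is efficient if and only if $b_\kappa\to0$.

*Step 4: conclusion.* For $\kappa=2$, Lemma 1 identifies $b_*$ and $b^*$ with $\liminf\beta_n$ and $\limsup\beta_n$. The formula for $\beta$ follows from
$$n^{1/2}M_n=M_1-\sum_{k<n}\frac{\beta_k}{2k}. \tag{27}$$
□

*Proof of Corollary 1* Part (ii) follows from $|b|\le a$ and (27). Averaging (10) gives, for $0<s\le1$,
$$\frac2s\{a(u-s)-a(u)\}-Csa(u)\le b(u)\le\frac2s\{a(u)-a(u+s)\}+Csa(u). \tag{28}$$
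If $a$ has a finite limit, let $u\to\infty$ and then $s\to0$ to get $b\to0$. This proves (i).

In (iii), $a(\log x)$ is regularly varying with index $1/2-\alpha>0$. Hence $a\to\infty$ and $\bar a=O(a)$, and (28) gives $b/a\to2\alpha-1$. Divide (26) by $a(u_n)\sim n^{1/2}M_n$ and use the bound on $\mathrm EZ_n^2$. □

*Proof of Theorem 2* If $a\to c$, then $b\to0$ by (28), and (26) gives (ii). The case $c=0$ gives the sufficiency in (i).

Conversely, let $\hat\theta$ be efficient. By Step 2 above, or by assumption, $a$ is subexponential. By Step 3, $b_\kappa\to0$. This means that $\zeta:=a'_++\nu a\to0$, where $\nu=(\kappa-2)/(2\kappa)\ne0$. If $\nu>0$, then
$$a(u)=e^{-\nu u}a(0)+\int_0^ue^{-\nu(u-s)}\zeta(s)\,ds\to0.$$
If $\nu<0$, then $e^{\nu u}a(u)\to0$, and so $a(u)=-\int_u^\infty e^{\nu(s-u)}\zeta(s)\,ds\to0$. □

*Proof of Theorem 3* We have $|V_{\mathbf r}|\le V$ and $|G_{\mathbf r}|\le G$. So the bias term in (13) is at most $Ch_{\hat T}(u_n)$ in absolute value, and the first sentence of (i) follows from Lemma 2. If $|\phi(t)|=O(\|t\|^{-q})$, the cube of half-side $\lambda=e^{u/(2q)}$ has $V\le C\lambda^q$ and $G\le C\lambda^{-q}$. Hence $a(u)=O(1)$ as $u\to\infty$.

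Assume (14). With the same $\lambda$,
$$h_{\lambda S}(u)=V(S)+\int_{R'(S)}w(t)\,\lambda^{2q}|\phi(\lambda t)|^2dt\to V(S)+G_\infty(S),$$
uniformly on compact subsets of $(0,\infty)^d$. If $S_j\le\varepsilon$, the integral is at least the integral over $\{|t_j|>\varepsilon\}$. The latter converges to $c_j\varepsilon^{-q}$, with $c_j>0$. Since $V$ is coercive on $[\varepsilon,\infty)^d$, each set $\{S:h_{\lambda S}(u)\le K\}$ lies in a fixed compact set for large $u$. Hence $a(u)\to\min(V+G_\infty)>0$. With Corollary 1(i) this proves (ii).

In the variables $\log S_j$, the function $\varrho_S(e)^{-q}=\max_j(|e_j|/S_j)^q$ is convex, and so is $G_\infty$. In the same variables, $V$ is a positive combination of exponentials with exponent vectors $\mathbf r+(1,\dots,1)$. In the vector case with $m\ge1$ these vectors span $\mathbb R^d$, so $V$ is strictly convex. Thus $S^*$ is unique.

By (12), $\hat T/x_n^{1/(2q)}\to S^*$ in probability. In polar coordinates, the bias term in (13) then converges to $(-1)^m\mu_{\mathbf r}$. The multivariate central limit theorem completes the proof. □

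*Proof of Proposition 1* Lemma 2 with $\mathcal R=\{\mathbf 0\}$ gives $\tilde\psi_{\mathbf 0}(\hat T_{\mathbf 0})=O_p(1)$. For the global minimizer $\hat T$, (12) gives $V(\hat T)=O_p(n^{1/2}\{1+a(u_n)\})$. By Lemma 3, (16) and (21),
$$P_n(\hat T)=O_p\big(n^{-1}V(\hat T)^{1-\gamma}\big)=O_p\{n^{-\gamma/2}(M_n+n^{-1/2})\}.$$
The modified cutoff $\hat T^*$ satisfies $\mathrm{CV}_2(\hat T^*)\le\mathrm{CV}_2(\hat T)+P_n(\hat T)$, which is (6). □

*Proof of Proposition 2* The Fourier transform $\chi$ of the finite signed measure $df_{2m}$ satisfies $|\chi(t)|=|t|^q|\phi(t)|$. So Condition (B) holds. Wiener's theorem (Katznelson 2004, Chapter VI) states that $T^{-1}\int_0^T|\chi|^2\to J$. Partial integration gives
$$T^qG(T)=\frac{T^q}\pi\int_T^\infty t^{-q-1}|\chi(t)|^2dt\to\frac J{\pi q}.$$
Since $V(T)=T^q/(\pi q)$, it follows that $a(u)\to2J^{1/2}/(\pi q)$. Now apply Corollary 1(i). □

*Proof of Proposition 3* Let $\ell$ be positive and twice continuously differentiable for large $s$, with $\ell(s)=O(s)$ and $|\ell'|+|\ell''|\le\ell/4$. Then $\phi(t)=t^{-q}\ell(\log t)$ is convex and strictly decreasing on $[t_0,\infty)$ for large $t_0$.

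Extend it linearly to $[0,t_0]$ with $\phi(0)=1$, and evenly to $\mathbb R$. For large $t_0$ we have $\phi(t_0)-t_0\phi'(t_0)\le1$, so the extension is convex on $[0,\infty)$. By Pólya's criterion (Feller 1971, Chapter XV), $\phi$ is the characteristic function of a density, and Condition (B) holds. The minimizer $T=e^s$ is determined by $\phi(T)=e^{-u/2}$, so $s$ increases continuously to infinity with $u$, and (17) applies.

(i) For $\ell(s)=cs$ with $c>0$, (17) gives $b\to-2c/(\pi q^2)$.

(ii) Let $\ell$ be smooth, increasing and concave, with $\ell\to\infty$ and $\ell',\ell''\to0$. Then $0\le\ell^2(s+y)-\ell^2(s)\le2\ell(s)\ell'(s)y+\ell'(s)^2y^2$, so $b\to0$. Also
$$a(u)\ge e^{-u/2}V(T)=\frac{\ell(s)}{\pi q}\ge\frac{\ell(u/(2q))}{\pi q}$$
for large $u$. Any locally bounded function that is $o(s)$ is eventually dominated by such an $\ell$, obtained by smoothing a concave majorant. This proves (ii).

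(iii) For $\ell^2(s)=1+\varepsilon\sin s$ with $\varepsilon>0$ small, $a(u)\asymp1$, and (17) gives
$$b(u)=-\frac{\varepsilon\,(q\cos s-\sin s)}{\pi q(1+q^2)\,\ell(s)}.$$
This has no limit, so Theorem 1(ii) applies. □

## References

Bickel, P. J., Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā Series A*, *50*, 381–393.

Cattaneo, M. D., Jansson, M. (2022). Average density estimators: efficiency and bootstrap consistency. *Econometric Theory*, *38*, 1140–1174.

Chacón, J. E., Tenreiro, C. (2012). Exact and asymptotically optimal bandwidths for kernel estimation of density functionals. *Methodology and Computing in Applied Probability*, *14*, 523–548.

Davis, K. B. (1977). Mean integrated square error properties of density estimates. *Annals of Statistics*, *5*, 530–535.

Feller, W. (1971). *An introduction to probability theory and its applications*, Vol. II (2nd ed.). New York: Wiley.

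Giné, E., Nickl, R. (2008). A simple adaptive estimator of the integrated square of a density. *Bernoulli*, *14*, 47–61.

Jones, M. C., Sheather, S. J. (1991). Using non-stochastic terms to advantage in kernel-based estimation of integrated squared density derivatives. *Statistics & Probability Letters*, *11*, 511–514.

Katznelson, Y. (2004). *An introduction to harmonic analysis* (3rd ed.). Cambridge: Cambridge University Press.

Laurent, B. (1997). Estimation of integral functionals of a density and its derivatives. *Bernoulli*, *3*, 181–211.

McGrath, S., Mukherjee, R. (2022). Nuisance function tuning and sample splitting for optimally estimating a doubly robust functional. arXiv:2212.14857.

Milgrom, P., Segal, I. (2002). Envelope theorems for arbitrary choice sets. *Econometrica*, *70*, 583–601.

Nolan, D., Pollard, D. (1987). U-processes: rates of convergence. *Annals of Statistics*, *15*, 780–799.

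Qiu, H., Luedtke, A., Carone, M. (2021). Universal sieve-based strategies for efficient estimation using machine learning tools. *Bernoulli*, *27*, 2300–2336.

Sherman, R. P. (1994). Maximal inequalities for degenerate U-processes with applications to optimization estimators. *Annals of Statistics*, *22*, 439–459.

van Eeden, C. (1985). Mean integrated squared error of kernel estimators when the density and its derivative are not necessarily continuous. *Annals of the Institute of Statistical Mathematics*, *37*, 461–472.

van Es, B., Hoogstrate, A. J. (1994). Kernel estimators of integrated squared density derivatives in non-smooth cases. In P. Mandl, M. Hušková (Eds.), *Asymptotic statistics*. Heidelberg: Physica.

Wu, T.-J. (1995). Adaptive root n estimates of integrated squared density derivatives. *Annals of Statistics*, *23*, 1474–1495.

Wu, T.-J., Hsu, C.-Y., Chen, H.-Y., Yu, H.-C. (2014). Root n estimates of vectors of integrated density partial derivative functionals. *Annals of the Institute of Statistical Mathematics*, *66*, 865–895.
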